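\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage{natbib}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Corollary}[Theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\si}{\sigma}
\newcommand{\ep}{\varepsilon}
\newcommand{\bX}{\bm{X}}
\newcommand{\bV}{\bm{V}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bc}{\bm{c}}
\newcommand{\tv}[1]{\left\|#1\right\|_{\mathrm{TV}}}
\allowdisplaybreaks

\begin{document}

\title{\bf When can a volatility change be detected\\ in a nonparametric autoregression?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tests for a change in the volatility function of a nonparametric AR-ARCH model treat the regression function as a nuisance that is stable in time. We determine what this nuisance costs. If the model has $d$ lags and its functions are H\"older continuous with exponent $\beta\le 1$ and constant $L$, the number of observations needed to detect a change of fixed size has the exact order $L^{(d-1)/(2\beta)}$. With one lag no smoothness is needed at all. With two or more lags and no bound on $L$, no test is asymptotically better than guessing in the worst case, even for Gaussian innovations, two known volatility levels and uniform geometric mixing. The reason is that a stable regression function can read the volatility from the preceding residual and compensate for it, so that the whole series looks i.i.d. It can also make a volatility change look like a level shift. The matching upper bound is attained by an asymptotically distribution-free test that does not estimate the regression function.
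\end{abstract}

\section{Introduction}

This paper asks under which conditions a change in the volatility function of a nonparametric autoregression can be detected. Volatility is the part of the variation of a series that its conditional mean does not explain, so an unknown regression function interferes with any inference on it. It is natural to hope that the interference disappears when two periods are compared and the regression function is the same in both. For stationary exogenous covariates this is so. In an autoregression, however, the volatility determines the law of the covariates, and with it the values that the regression function takes.

For parametric ARCH and GARCH models change point tests go back to \cite{KL} and \cite{BHK}, among others. In the nonparametric model \cite{CCZ} treated scale changes, and \cite{RPD} compared kernel estimators from two periods, both for bounded covariates. Our starting point is the work of \cite{MNa}. Their test is based on a sequential marked empirical process of squared residuals and covers autoregressions. They derive its null limit for smooth functions and argue that it is consistent against general fixed alternatives. They also propose to apply first the test of \cite{MNb} for the regression function, so as to attribute a break to either the mean or the variance. These statements concern one fixed model at a time. They do not say how many observations are needed, nor whether smoothness is required by the problem or only by the method.

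Minimax results are available for related problems. The effect of a rough mean on variance estimation from independent data was studied by \cite{WBCL}, \cite{SGWH} and \cite{AL}, and its effect on tests for heteroscedasticity by \cite{KK}. \cite{BJV} and \cite{BR} obtain detection boundaries for volatility as a function of time in high-frequency data. We know of no corresponding result for a change in the volatility function of an autoregression.

We show that the critical sample size is $L^{(d-1)/(2\beta)}$, with no logarithmic factor. Neither of two obvious guesses is correct. Removing the mean by residuals or local differences calls for pairs of covariate vectors at distance $L^{-1/\beta}$, hence for $L^{d/(2\beta)}$ observations, and this is more than necessary. The analogy with exogenous covariates suggests that $L$ plays no role, and this is true only for $d=1$. The relevant dimension is $d-1$, the number of observations that two consecutive covariate vectors share.

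The lower bound is the main contribution. In the lower bounds of the variance estimation literature a rough mean imitates noise, and the two hypotheses have different means. Here one regression function has to imitate different amounts of noise before and after an unknown time. The result also differs from the hardness of conditional independence testing \citep{SP} and from the impossibility of discriminating between general stationary processes \citep{Ry}. Our null hypothesis is a stationary Markov chain with a known mixing rate, and the covariate law cannot be chosen separately from the dynamics.

Several tools are borrowed. Passing hidden information through a secret random function of past outputs is familiar from steganography and watermarking \citep{HLA,CGZ}. Our random function is built from max-stable fields \citep{dH}, and we compare it with independent noise by an argument of the type in \cite{Pa}. The test combines the collision statistics of \cite{BFRSW} with calibration by symmetry of nearly independent blocks, as in \cite{CRS}.

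Section 2 introduces the testing problem and the test. Section 3 states the threshold and its consequences. Section 4 gives the finite sample bounds behind it and describes the masking mechanism, and section 5 concludes. Assumptions and proofs are in the appendix.

\section{The model and test statistic}

We observe $(Y_1,\bX_1),\dots,(Y_n,\bX_n)$ from the model
\begin{equation}\label{model}
Y_t=m(\bX_t)+\si_t(\bX_t)\ep_t,\qquad
\si_t=\begin{cases}\si_{(1)},&t\le\tau,\\ \si_{(2)},&t>\tau,\end{cases}
\end{equation}
where $\bX_t=(Y_{t-1},\dots,Y_{t-d})^T$. The innovations $\ep_t$ are i.i.d.\ with density $p$, mean zero and variance one, and are independent of $\bX_1$. For $j=1,2$ let $P_j$ be the transition kernel of the Markov chain $(\bX_t)$ under $\si_{(j)}$, and let $\pi_j$ be its invariant law, with density $f_j$. We assume $\bX_1\sim\pi_1$.

The functions $m,\si_{(1)},\si_{(2)},p$ are unknown and range over the class described in appendix A. One constant $K$ bounds mixing rates, fourth moments, $1/\si_{(j)}$ and the variation of $p$. For $d\ge2$ the functions $m$ and $\si_{(j)}$ are H\"older continuous with exponent $\beta\in(0,1]$ and constant $L\ge 1$. For $d=1$ they are only measurable.

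Put $s_0=\tau/n$. We measure the size of the change by
\begin{equation}\label{Delta}
\Delta=\sup_{\bz\in\R^d}\bigg|\int_{(-\bm\infty,\bz]}\big(\si_{(1)}^2-\si_{(2)}^2\big)(\bx)\,\bar f(\bx)\,d\bx\bigg|,
\qquad \bar f=\frac{f_1f_2}{s_0f_1+(1-s_0)f_2},
\end{equation}
with $0/0=0$. Apart from the factor $s_0(1-s_0)$, the integral is the drift on which the consistency argument in Remark 3.3 of \cite{MNa} rests. For $\delta>0$ and $\cT_n=\N\cap[n/4,3n/4]$ the hypotheses are
\[
H_0:\ \si_{(1)}=\si_{(2)}\qquad\text{and}\qquad H_1:\ \tau\in\cT_n,\ \Delta\ge\delta .
\]
The minimax risk is
\[
\cR_n(L)=\inf_\psi\Big\{\sup_{H_0}E[\psi]+\sup_{H_1}E[1-\psi]\Big\},
\]
where $\psi$ runs through all tests. A test that ignores the data has risk one.

Our test depends on integers $B,M,J\ge1$. Let $\cQ$ be the partition of $(-B,B]^d$ into
\[
q=(2B^2)^dM^{d-1}
\]
rectangles with side $1/B$ in the first coordinate and side $1/(BM)$ in the others. Thus only the older lags are finely resolved. Define the vector
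\[
\Phi_t=\Big(I\{\bX_t\in Q\},\ \min(Y_t^2/B,1)\,I\{\bX_t\in Q\}\Big)_{Q\in\cQ}\in\R^{2q}.
\]
With block length $\ell=\lfloor n/(16J)\rfloor$, blocks from the first and the last quarter of the sample are compared through
\[
D_i=\frac1\ell\sum_{t=(2i-1)\ell+1}^{2i\ell}\big(\Phi_t-\Phi_{t+n-4J\ell}\big),\qquad i=1,\dots,2J.
\]
The test statistic and the test are
\begin{equation}\label{test}
T_n=\min_{1\le i\le J}\langle D_{2i-1},D_{2i}\rangle,\qquad \psi_n=I\{T_n>0\}.
\end{equation}
Under $H_0$ the $J$ inner products are nearly independent and symmetric, so the asymptotic level is at most $2^{-J}$ in every dimension. Under $H_1$ either the marked means of $Y_t^2$ change or the covariate law does, and $\Phi_t$ registers both.

\section{Asymptotic results}

\begin{Theorem}\label{main}
Fix $d\ge1$, $\beta\in(0,1]$, $\delta>0$ and $K$, and let $L_n\ge1$ be any sequence.

{\bf (i)} If $n/L_n^{(d-1)/(2\beta)}\to\infty$, then $\cR_n(L_n)\to0$.

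{\bf (ii)} If $d\ge 2$, $K$ exceeds a constant $K_0(d,\beta,\delta)$ and $n/L_n^{(d-1)/(2\beta)}\to0$, then $\cR_n(L_n)\to1$. This remains true if the innovations are known to be Gaussian, $m$ is known to be bounded (without a common bound), and the volatility can only take two known constant values.
\end{Theorem}

The proof is in appendix B. Taking $d=1$ in (i), and a rapidly growing $L_n$ in (ii), gives the following dichotomy.

\begin{Corollary}\label{dich}
Drop the smoothness assumption {\bf (F)}, and let $K$ be sufficiently large. Then the minimax risk tends to zero if $d=1$ and to one if $d\ge2$.
\end{Corollary}

\begin{Remark}
The obstruction comes entirely from feedback. Suppose the covariates are exogenous, with the same density in both regimes. Then the integral in (\ref{Delta}) equals the change in $E[Y_t^2I\{\bX_t\le\bz\}]$, because the terms in $m^2$ cancel. The marked means of $Y_t^2$ then reveal the change in any dimension, however rough $m$ is.
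\end{Remark}

A stable regression function can also disguise a volatility change as a change in the mean.

\begin{Theorem}\label{shift}
Let $d\ge2$, $\beta\in(0,1]$ and $\epsilon>0$. There are $K<\infty$, $\mu>0$ and a centered density $g$ with the following property. Suppose that $n/L_n^{(d-1)/(2\beta)}\to0$, and that a sequence of tests rejects with probability at most $\alpha$ under every model (\ref{model}) in the class with constants $K$ and $L_n$, with or without a volatility change. Then, uniformly in $\tau\in\cT_n$, its power against the level shift
\[
Y_t=\mu I\{t>\tau\}+e_t,\qquad e_t\ \text{i.i.d.\ with density } g,
\]
is at most $\alpha+\epsilon+o(1)$.
\end{Theorem}

\begin{Remark}
The two-step procedure in Remark 2.1 of \cite{MNa} needs a test that reacts to changes in $m$ and ignores changes in the volatility. By Theorem \ref{shift}, below the threshold such a test cannot be uniformly valid without missing a fixed jump in the mean of independent data. Our results do not contradict consistency at a fixed model. They show that for $d\ge2$ mixing and moment conditions give no control over the sample size at which it sets in.
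\end{Remark}

\section{Finite sample properties}

\subsection{Error probabilities of the test}

\begin{Theorem}\label{upper}
There is a constant $B_0=B_0(d,\beta,K,\delta)$, and for each $B\ge B_0$ a constant $C=C(d,\beta,K,\delta,B)$, such that for all $J\ge 1$, $n\ge16J$, $L\ge1$ and $M\ge L^{1/\beta}$ the test (\ref{test}) satisfies
\[
\sup_{H_0}E[\psi_n]\le2^{-J}+CJe^{-\ell/K},\qquad
\sup_{H_1}E[1-\psi_n]\le CJ\Big(\frac1\ell+\frac{M^{d-1}}{\ell^2}\Big).
\]
\end{Theorem}

The constant $L$ need not be known. For $d\ge2$ take $M=\lceil(c\ell)^{2/(d-1)}\rceil$ with a small $c>0$. The second bound then applies as soon as $c\ell\ge L^{(d-1)/(2\beta)}$, and is of order $J(\ell^{-1}+c^2)$.

\subsection{A regression function that masks the change}

Any two volatility levels can be masked, however far apart they are. We write $\tv{P-P'}=\sup_A|P(A)-P'(A)|$.

\begin{Theorem}\label{mask}
Let $\beta\in(0,1]$ and let $\si_{(1)}\ne\si_{(2)}$ be positive constants. Let $p$ be strictly positive, satisfy {\bf($\bm\ep$)} for some $K$, and have $\int e^{c|u|}p(u)du<\infty$ for some $c>0$. There are a density $g$ and a constant $C$, depending only on $\beta,\si_{(1)},\si_{(2)}$ and $p$, such that for all $d\ge2$ and $L\ge C$ there is a random bounded function $m$ that satisfies {\bf(F)} and has the following properties.

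{\bf (i)} Start the recursion (\ref{model}) at time $-n$, with $\bX_{-n}$ uniform on $[0,1]^d$ and independent of $m$ and the innovations. Let $\bar P_\tau$ be the law of the data $(Y_{1-d},\dots,Y_n)$, averaged over $m$, so that $\bar P_n$ corresponds to no change. Let $G$ be the law of $n+d$ i.i.d.\ variables with density $g$. Then, for $n\ge2d$,
\[
\tv{\bar P_n-G}+\bigg\|\frac1{|\cT_n|}\sum_{\tau\in\cT_n}\bar P_\tau-G\bigg\|_{\mathrm{TV}}
\le Cn^2\Big(\frac CL\Big)^{(d-1)/\beta}+\frac C{\sqrt n}.
\]

{\bf (ii)} For each $d$ there are $K<\infty$ and $\delta>0$, not depending on $L$, such that the following holds with probability tending to one as $L\to\infty$. Assumption {\bf(M)} is satisfied, assumption {\bf(G)} is satisfied even without the factor $1+|\bx|$, and $\Delta\ge\delta$ for all $n$ and $\tau\in\cT_n$.
\end{Theorem}

The mechanism is as follows. Put $\bV_t=(Y_{t-1},\dots,Y_{t-d+1})$. The main part of $m(\bX_t)$ is $A(\bV_t)$, where $A$ is a rapidly oscillating random function. Until two of the vectors $\bV_t$ nearly coincide, which takes about $L^{(d-1)/(2\beta)}$ steps, the values $A(\bV_t)$ look like fresh noise to the statistician. But $\bV_{t-1}$ is also a part of $\bX_t$. The regression function can therefore form the residual $Y_{t-1}-A(\bV_{t-1})$, and from it a bounded estimator $W_t$ of the indicator of the first regime.

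We arrange that $W_t$ is unbiased given the entire observed past, and that the law of $m(\bX_t)$ is affine in $W_t$. Given the observed past, $m(\bX_t)$ then behaves as if the regime were known. In each regime it adds noise distributed like the innovation of the other regime, so the total has the same law in both. After the change the compensation adjusts geometrically fast.

\begin{Remark}
The constant in (i) does not depend on $d$, so lags can take the place of roughness. For $\beta=1$, the fixed value $L=2C$ and $d=1+\lceil3\log_2n\rceil$, the bound is $O(n^{-1/2})$. Thus a regression function with a fixed Lipschitz constant in each of $O(\log n)$ lags makes the series look i.i.d., with or without the change. We do not claim that the constants in (ii) are uniform in $d$.
\end{Remark}

\section{Concluding remarks}

A regression function that is stable in time is harmless for volatility change detection when the covariates are exogenous and stationary, or when there is one lag. From two lags on it is not. A quantitative restriction on it is then indispensable, and under a H\"older restriction the sample size needed is of order $L^{(d-1)/(2\beta)}$.

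The threshold is sharp in $L$ for changes of fixed size. We have not determined the joint dependence on $L$ and a shrinking $\delta$, nor treated $\beta>1$. The test (\ref{test}) is designed to attain the threshold, and we have not studied it by simulation. Models with gaps between their lags are a natural next case, since their covariate vectors overlap in more complicated patterns.

\appendix

\section{Assumptions}

Let $K\ge1$, $L\ge1$ and $\beta\in(0,1]$, and let $|\bx|$ be the maximum norm. The following is assumed for $j=1,2$.

\begin{enumerate}
\item[\bf(G)] The kernel $P_j$ has an invariant law $\pi_j$, and for all $\bx\in\R^d$ and $t\ge0$
\[\tv{P_j^t(\bx,\cdot)-\pi_j}\le K(1+|\bx|)e^{-t/K}.\]
\item[\bf(M)] $\int x_1^4\,\pi_j(d\bx)\le K$ and $\si_{(j)}\ge1/K$.
\item[\bf($\bm\ep$)] The density $p$ is absolutely continuous and $\int(1+|u|)|p'(u)|du\le K$.
\item[\bf(F)] If $d\ge2$, then $|h(\bx)-h(\bx')|\le L\sum_{i=1}^d|x_i-x_i'|^\beta$ for $h\in\{m,\si_{(j)}\}$ and $|\bx-\bx'|\le1$.
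\end{enumerate}

\begin{Remark}\label{bounded}
By {\bf(M)} and {\bf($\bm\ep$)} the conditional density of $Y_t$ given the past is at most $K^2$. Hence $P_j^d(\bx,\cdot)$ and $\pi_j$ have densities bounded by $K^{2d}$, and the one-dimensional marginals of $\pi_j$ have densities bounded by $K^2$. No lower bound on $f_j$ is assumed, and $m$ and $\si_{(j)}$ may be unbounded.
\end{Remark}

\section{Proofs}

The constant $C$ may change from line to line. We use repeatedly the following consequence of telescoping. If two joint densities are products of successive conditional densities, their $L^1$ distance is at most the sum, over the factors, of the largest $L^1$ distance between corresponding conditional densities.

\subsection{The upper bound}

Let $\bar\Phi_j$ be the mean of $\Phi_t$ for the stationary chain in regime $j$.

\begin{Lemma}\label{signal}
For $B\ge B_0(d,\beta,K,\delta)$ there is $\gamma=\gamma(d,\beta,K,\delta,B)>0$ such that $\|\bar\Phi_1-\bar\Phi_2\|_1\ge\gamma$ under $H_1$, for all $L\ge 1$ and $M\ge L^{1/\beta}$.
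\end{Lemma}

\begin{proof}
In this proof $C$ depends only on $d$ and $K$. Let $v_j=m^2+\si_{(j)}^2$ be the conditional second moment in regime $j$, so that $\int v_j^2f_j\le K$ by Jensen's inequality. Let $\Gamma_j(\bz)=\int_{(-\bm\infty,\bz]}v_jf_j$. We have
\[
\bar f-f_1=\frac{s_0f_1(f_2-f_1)}{s_0f_1+(1-s_0)f_2},
\]
a similar formula for $\bar f-f_2$, and $0\le\bar f\le4f_j$. Hence $|\bar f-f_j|\le\min(|f_1-f_2|,3f_j)$. As $\si_{(1)}^2-\si_{(2)}^2=v_1-v_2$, the Cauchy-Schwarz inequality gives
\begin{equation}\label{split}
\delta\le\sup_{\bz}|\Gamma_1(\bz)-\Gamma_2(\bz)|+2\big(3K\|f_1-f_2\|_1\big)^{1/2}.
\end{equation}
We bound both terms by means of $D=\|\bar\Phi_1-\bar\Phi_2\|_1$.

An orthant $(-\bm\infty,\bz]$ differs from the union of the cells it contains by a set of $\pi_j$-measure at most $dK/B^4+dK^2/B$. Moreover $E[(Y_t^2-B)_+]\le K/B$ in each stationary regime. Using the Cauchy-Schwarz inequality again,
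\begin{equation}\label{first}
\sup_{\bz}|\Gamma_1(\bz)-\Gamma_2(\bz)|\le BD+CB^{-1/2}.
\end{equation}

Let $p_j(y|\bx)$ be the conditional density of $Y_t$ given $\bX_t=\bx$ in regime $j$. Differentiating with respect to location and scale, and using {\bf($\bm\ep$)} and {\bf(M)}, we get
\[
\int|p_j(y+u|\bx')-p_j(y|\bx)|dy\le C\big(|u|+|m(\bx)-m(\bx')|+|\si_{(j)}(\bx)-\si_{(j)}(\bx')|\big).
\]
Since $\pi_j=\pi_jP_j^d$,
\[
f_j(\bx)=\int\prod_{i=1}^dp_j(x_i\,|\,x_{i+1},\dots,x_d,y_1,\dots,y_i)\,\pi_j(d\bm y).
\]
For fixed $\bm y$ the integrand and its translates in $\bx$ are products of successive conditional densities. The coordinate $x_1$ is never an argument of $m$ or $\si_{(j)}$. Therefore, for $|\bm u|\le1$,
\[
\|f_j(\cdot+\bm u)-f_j\|_1\le C\Big(|\bm u|+L\sum_{i=2}^d|u_i|^\beta\Big).
\]
For $d=1$ the sum is empty and no smoothness has been used. If $\bm u$ is a difference of two points of one cell, the right-hand side is at most $CB^{-\beta}$, because $M\ge L^{1/\beta}$. The set of these $\bm u$ has $2^d$ times the volume $|Q|$ of a cell. Thus
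\[
\sum_{Q\in\cQ}\int_Q\Big|f_j-\frac{\pi_j(Q)}{|Q|}\Big|
\le\sum_{Q\in\cQ}\frac1{|Q|}\int_Q\int_Q|f_j(\bx)-f_j(\bx')|\,d\bx\,d\bx'\le CB^{-\beta}.
\]
Adding the mass outside $(-B,B]^d$ yields $\|f_1-f_2\|_1\le D+CB^{-\beta}$. With (\ref{split}) and (\ref{first}),
\[
\delta\le BD+CB^{-1/2}+C\big(D+B^{-\beta}\big)^{1/2}.
\]
For large $B$ the right-hand side is at most $\delta/2$ at $D=0$. So $D$ is bounded away from zero.
\end{proof}

\begin{Lemma}\label{variance}
For the stationary chain in either regime, the covariance matrix of $\ell^{-1}\sum_{t=1}^\ell\Phi_t$ has operator norm at most $C/(q\ell)$, where $C=C(d,K,B)$.
\end{Lemma}

\begin{proof}
Let $\zeta_t=\langle\bm a,\Phi_t\rangle$ for a unit vector $\bm a=(a_Q,a_Q')_{Q\in\cQ}$. Then $|\zeta_t|\le h(\bX_t)$, where $h=\sum_Q(|a_Q|+|a'_Q|)I\{\cdot\in Q\}$ satisfies $\int h^2\le C/q$ and $\int h\le Cq^{-1/2}$. Put $\bar\zeta(\bx)=E[\zeta_t|\bX_t=\bx]$. By Remark \ref{bounded},
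\[
E[\zeta_t^2]\le C/q,\qquad\|P_j^d\bar\zeta\|_\infty\le Cq^{-1/2}.
\]
The variable $\zeta_0$ is a function of $(\bX_0,\bX_1)$. For $t>d$ we have $E[\zeta_t|\bX_0,\bX_1]=P_j^{t-1-d}(P_j^d\bar\zeta)(\bX_1)$, so {\bf(G)} and {\bf(M)} give
\[
|\mathrm{Cov}(\zeta_0,\zeta_t)|\le Cq^{-1/2}e^{-t/K}E\big[|\zeta_0|(1+|\bX_1|)\big]\le Cq^{-1}e^{-t/K}.
\]
For $t\le d$ the covariance is at most $C/q$ in absolute value. Summing over $t$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
The test uses $2J$ blocks in the first regime and $2J$ in the second. Each is preceded by at least $\ell$ unused transitions of its own regime. Going forward in time, replace the first state of each block by an independent draw from the invariant law of that regime. After the earlier replacements, the state at the start of the preceding gap has law $\pi_1$ or $\pi_2$; for the first late block we take this state to be $\bX_{\tau+1}\sim\pi_1$. (Under $H_0$ any $\tau\in\cT_n$ may be used.) By {\bf(G)} and {\bf(M)} each replacement changes the joint law of the blocks by at most $Ce^{-\ell/K}$ in total variation. At a total cost of $CJe^{-\ell/K}$ we may thus assume that the blocks are independent and stationary, so that the $D_i$ are i.i.d.

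Under $H_0$ each $D_i$ is then symmetric. The $J$ inner products are independent and symmetric, and all of them are positive with probability at most $2^{-J}$.

Under $H_1$ let $\bm b$ and $\Sigma$ be the mean and covariance matrix of $D_1$. Lemmas \ref{signal} and \ref{variance} give $\|\bm b\|_2^2\ge\gamma^2/(2q)$ and $\|\Sigma\|_{\rm op}\le C/(q\ell)$. The variable $\langle D_1,D_2\rangle$ has mean $\|\bm b\|_2^2$ and variance $2\bm b^T\Sigma\bm b+\mathrm{tr}(\Sigma^2)$. By Chebyshev's inequality,
\[
P(\langle D_1,D_2\rangle\le0)\le\frac{2\|\Sigma\|_{\rm op}}{\|\bm b\|_2^2}+\frac{2q\|\Sigma\|_{\rm op}^2}{\|\bm b\|_2^4}\le C\Big(\frac1\ell+\frac q{\ell^2}\Big).
\]
A union bound and $e^{-\ell/K}\le K/\ell$ complete the proof.
\end{proof}

\subsection{The lower bound}

We work in the setting of Theorem \ref{mask}, and $p_j$ now denotes the density of $\si_{(j)}\ep_t$. We first construct an idealized process that is driven by additional independent noise. Then we replace this noise by a random function of the past observations. Up to and including Lemma \ref{real}, constants do not depend on $d$, $n$ or $L$.

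\paragraph{The idealized process.}
Let $\Lambda(u)=1/(1+e^{-u})$ and let $\kappa=\Lambda'=\Lambda(1-\Lambda)$ be the logistic density. For $R\ge1$ put
\[
F(a)=\Lambda(a/R),\qquad\nu=F',\qquad\kappa_j=\kappa*p_j,\qquad\theta_j=I\{j=1\}.
\]
Since $|\kappa'|\le\kappa$, we have $|\kappa_j'|\le\kappa_j$, $|\nu'|\le\nu/R$ and
\begin{equation}\label{flat}
e^{-|u|/R}\le\nu(y-u)/\nu(y)\le e^{|u|/R}.
\end{equation}
The densities $\kappa_1$ and $\kappa_2$ have different variances, so some bounded Lipschitz function has different integrals against them. After an affine transformation we obtain a bounded Lipschitz function $\phi$ with $\int\phi\kappa_j=\theta_j$ for $j=1,2$. Let $S=\|\phi\|_\infty\ge1$.

For $\eta>0$ and $\mu\in\{0,\eta/2\}$ set
\[
\lambda_1=p_2,\qquad\lambda_2=p_1(\cdot-\mu),\qquad b_j=\frac{F*\lambda_j-F}{\nu}.
\]
Taylor's formula and (\ref{flat}) give
\[
\|b_j\|_\infty\le\mu+\frac1{2R}\int u^2e^{|u|/R}\lambda_j(u)du.
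\]
The densities $\kappa_j$ and $\lambda_j$ have exponential moments. Hence for every sufficiently small $\eta\le1/(64S)$ we can fix $R$ so large that, for $j=1,2$, the last bound is at most $\eta$ and
\begin{equation}\label{small}
\int\big((1+7S\eta)e^{|u|/R}-1\big)\kappa_j(u)du\le\frac1{16S}.
\end{equation}
The derivative $b_j'=(\nu*\lambda_j)/\nu-1-b_j\nu'/\nu$ is bounded by (\ref{flat}). For $|w|\le3S$ define
\begin{align*}
b(a,w)&=wb_1(a)+(1-w)b_2(a),\\
h_{j,w}(y,u)&=\nu(y-u)\big(\kappa_j(u)+b(y-u,w)\kappa_j'(u)\big),\\
g_{j,w}(y)&=\int h_{j,w}(y,u)du,\qquad
\phi_{j,w}(y)=\frac1{g_{j,w}(y)}\int\phi(u)h_{j,w}(y,u)du.
\end{align*}
Here $|b|\le7S\eta\le1/2$, so $h_{j,w}>0$. Write $g_j$ and $\phi_j$ for the functions with $w=\theta_j$. Since $b(\cdot,\theta_j)=b_j$ and $(\nu b_j)'=\nu*\lambda_j-\nu$,
\[
g_j=\nu*\kappa_j+(\nu b_j)*\kappa_j'=\nu*\lambda_j*\kappa*p_j.
\]
In other words,
\begin{equation}\label{same}
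g_1=g,\qquad g_2=g(\cdot-\mu),\qquad\text{where}\quad g=\nu*\kappa*p_1*p_2.
\end{equation}

By (\ref{flat}) and (\ref{small}), $\int|h_{j,w}(y,u)/\nu(y)-\kappa_j(u)|du\le1/(16S)$ for all $y$. As $\int(\phi-\theta_j)\kappa_j=0$ and $|\phi-\theta_j|\le2S$, it follows that
\begin{equation}\label{near}
g_{j,w}\ge\nu/2,\qquad|\phi_{j,w}-\theta_j|\le1/4.
\end{equation}
Likewise $\int|h_{j,w}-h_{j,w'}|(y,u)du\le4\eta|w-w'|\nu(y)$. Together with (\ref{near}) and the identity
\[
\phi_{j,w}(y)-\phi_{j,w'}(y)=\frac1{g_{j,w}(y)}\int\big(\phi(u)-\phi_{j,w'}(y)\big)(h_{j,w}-h_{j,w'})(y,u)du,
\]
this gives
\begin{equation}\label{lip}
|g_{j,w}/g_j-1|\le8\eta|w-\theta_j|,\qquad|\phi_{j,w}-\phi_j|\le16S\eta|w-\theta_j|.
\end{equation}
The estimator of the regime is
\[
W(y,u)=\frac{\phi(u)-\phi_2(y)}{\phi_1(y)-\phi_2(y)}.
\]
By (\ref{near}) the denominator is at least $1/2$ and $|W|\le3S$. Further, $\int|\partial_yh_{j,\theta_j}(y,u)|du\le C\nu(y)$, so $\phi_j'$ is bounded and $W$ is Lipschitz.

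Finally, for $|b|\le1/2$ define $\Theta=\Theta(u,b)$ by $\Lambda(\Theta)+b\kappa(\Theta)=\Lambda(u)$. If $U$ has density $\kappa$, then $\Theta(U,b)$ has density $\kappa+b\kappa'$. Applying $\Lambda^{-1}$ to the defining equation shows
\[
u=\Theta+\log\frac{1+b(1-\Lambda(\Theta))}{1-b\Lambda(\Theta)},
\]
so $|\Theta-u|\le\log3$. Implicit differentiation then yields $|\partial_u\Theta|\le6$ and $|\partial_b\Theta|\le2$.

Let $A_t\sim\nu$ and $U_t\sim\kappa$, $t\ge-n-1$, be independent of each other, of the innovations and of $\bX_{-n}$. For $-n\le t\le n$ the idealized process is defined by
\begin{equation}\label{ideal}
Y_t=A_t+\Theta\big(U_t,b(A_t,W_t)\big)+\si_t\ep_t,\qquad W_t=W(Y_{t-1},Y_{t-1}-A_{t-1}).
\end{equation}
Denote the law of its whole path by $\tilde P_\tau$. Let $t_1=-n$ and $t_2=\tau+1$ be the starting times of the two regimes.

\begin{Lemma}\label{filter}
If $t$ belongs to regime $j$, then under $\tilde P_\tau$ the conditional density of $Y_t$ given $(Y_s)_{s<t}$ has the form $g_j\cdot(1+r_{\tau,t})$, where
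\[
|r_{\tau,t}|\le32S\eta\,2^{-(t-t_j)}\le2^{-(t-t_j+1)}.
\]
\end{Lemma}

\begin{proof}
Let $w_t=E[W_t|Y_s,s<t]$, so that $|w_t|\le3S$. The triple $(A_t,U_t,\ep_t)$ is independent of $(W_t,(Y_s)_{s<t})$. Given the latter and $A_t$, the variable $Y_t-A_t$ has density $\kappa_j+b(A_t,W_t)\kappa_j'$, which is affine in $W_t$. Consequently $(Y_t,Y_t-A_t)$ has conditional density $h_{j,w_t}$ given $(Y_s)_{s<t}$. Thus $Y_t$ has conditional density $g_{j,w_t}$, and
\[
w_{t+1}=\frac{\phi_{j,w_t}(Y_t)-\phi_2(Y_t)}{\phi_1(Y_t)-\phi_2(Y_t)}
=\theta_j+\frac{\phi_{j,w_t}(Y_t)-\phi_j(Y_t)}{\phi_1(Y_t)-\phi_2(Y_t)}.
\]
By (\ref{lip}), $|w_{t+1}-\theta_j|\le32S\eta|w_t-\theta_j|\le|w_t-\theta_j|/2$. Hence $|w_t-\theta_j|\le4S\,2^{-(t-t_j)}$, and the first part of (\ref{lip}) gives the assertion.
\end{proof}

\paragraph{The random regression function.}
Let $k=d-1$, $N\in\N$ and $\mathcal G=\{0,1/N,\dots,(N-1)/N\}$. The function $\rho(u)=(N\,\mathrm{dist}(u,\mathbb Z))^\beta$ is even and subadditive. For $c\in\mathcal G$, $\bc\in\mathcal G^k$ and $\bv\in\R^k$ define weights
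\[
\omega_c(u)=\frac{e^{-\rho(u-c)}}{\sum_{c'\in\mathcal G}e^{-\rho(u-c')}},\qquad
\omega_{\bc}(\bv)=\prod_{i=1}^k\omega_{c_i}(v_i).
\]
The denominator lies between $e^{-1}$ and a constant depending on $\beta$. Subadditivity gives $|\log\omega_c(u)-\log\omega_c(u')|\le2\rho(u-u')$ and
\begin{equation}\label{affinity}
\sum_{c\in\mathcal G}\sqrt{\omega_c(u)\omega_c(u')}\le\chi(u-u'),\qquad
\chi=Ce^{-\rho/4},\qquad\int_0^1\chi\le\frac CN.
\end{equation}
With independent standard exponential variables $\xi_{\bc}$ put
\[
Z(\bv)=\min_{\bc\in\mathcal G^k}\frac{\xi_{\bc}}{\omega_{\bc}(\bv)}.
\]
The weights sum to one, so each $Z(\bv)$ is standard exponential. The function $\log Z$ has period one in each coordinate, and for every realization
\begin{equation}\label{holder}
|\log Z(\bv)-\log Z(\bv')|\le2N^\beta\sum_{i=1}^k|v_i-v_i'|^\beta.
\end{equation}
Take four independent copies $Z^{(1)},\dots,Z^{(4)}$ and set
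\[
A=R\log\big(Z^{(1)}/Z^{(2)}\big),\qquad U=\log\big(Z^{(3)}/Z^{(4)}\big).
\]
Then $A(\bv)\sim\nu$ and $U(\bv)\sim\kappa$ for every $\bv$. With $\bv=(x_1,\dots,x_{d-1})$ and $\bv'=(x_2,\dots,x_d)$ define
\begin{equation}\label{defm}
m(\bx)=A(\bv)+\Theta\Big(U(\bv),\,b\big(A(\bv),W(x_1,x_1-A(\bv'))\big)\Big).
\end{equation}
Model (\ref{model}) with this $m$ is the recursion (\ref{ideal}) with $(A(\bV_t),U(\bV_t))$ in place of $(A_t,U_t)$.

Every realization of $m$ is bounded. The functions $\Theta$ and $b$ are Lipschitz, and $W$ is bounded and Lipschitz. So (\ref{holder}) shows that $m$ satisfies the inequality in {\bf(F)} for all $\bx,\bx'$, with constant $C_1N^\beta$. For $L\ge C_1$ we choose
\begin{equation}\label{N}
N=\big\lfloor(L/C_1)^{1/\beta}\big\rfloor.
\end{equation}
We will also use that the fractional part of $a+\si_{(j)}\ep_t$ has, for every $a\in\R$, a density bounded by
\begin{equation}\label{wrap}
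\sup_y\sum_{i\in\mathbb Z}p_j(y+i)\le1+\int|p_j'|\le C.
\end{equation}

\begin{Lemma}\label{real}
The law of the whole path of model (\ref{model}), started at time $-n$ and averaged over the function (\ref{defm}), is within total variation distance $Cn^2(C/N)^{d-1}$ of $\tilde P_\tau$.
\end{Lemma}

\begin{proof}
First fix finitely many points $\bv_t$. Let $z_t=Z(\bv_t)$, and let $\bc_t$ be the index at which this minimum is attained. Call a configuration $(\bc_t,z_t)_t$ regular if
\begin{equation}\label{regular}
z_t\,\omega_{\bc_t}(\bv_t)>z_s\,\omega_{\bc_t}(\bv_s)\qquad\text{for all }s\ne t.
\end{equation}
In a regular configuration the $\bc_t$ are distinct. It occurs when $\xi_{\bc_t}=z_t\omega_{\bc_t}(\bv_t)$ for all $t$, and $\xi_{\bc}>\max_sz_s\omega_{\bc}(\bv_s)$ for all remaining $\bc$. On the set of regular configurations the law of $(\bc_t,z_t)_t$ therefore has the density
\begin{equation}\label{dominate}
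\prod_t\omega_{\bc_t}(\bv_t)\cdot\exp\Big(-\sum_{\bc}\max_sz_s\omega_{\bc}(\bv_s)\Big)
\ge\prod_t\omega_{\bc_t}(\bv_t)e^{-z_t},
\end{equation}
where the maximum has been bounded by the sum. The right-hand side is the density of independent standard exponentials and independent labels with laws $\omega_\cdot(\bv_t)$.

Now generate $A_t$ and $U_t$ in the idealized process from independent standard exponentials $Z_t^{(1)},\dots,Z_t^{(4)}$, $-n-1\le t\le n$, by the formulas for $A$ and $U$. Given these and the path, attach to each $Z_t^{(i)}$ an independent label with law $\omega_\cdot(\bV_t)$. Let $\Omega$ be the event that all four resulting configurations are regular.

In both models the density at a fixed path is the expectation of the same nonnegative function of the four families of $z$-values. At a fixed path the points $\bv_t$ are fixed too, so (\ref{dominate}) applies. It follows that the probability of any set of paths in model (\ref{model}) is at least the idealized probability of its intersection with $\Omega$. The total variation distance is thus at most the idealized probability of $\Omega^c$.

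Consider one of the four families, written $(Z_t)$, and a pair $s\ne t$. Given the path and all exponentials, (\ref{regular}) fails for this pair with probability at most
\[
\sum_{\bc}\omega_{\bc}(\bV_t)\Big(\frac{Z_s\omega_{\bc}(\bV_s)}{Z_t\omega_{\bc}(\bV_t)}\Big)^{1/2}
\le\Big(\frac{Z_s}{Z_t}\Big)^{1/2}\prod_{i=1}^k\chi(Y_{t-i}-Y_{s-i}).
\]
Condition on all exponentials. In the idealized process they are independent of $\bX_{-n}$ and the innovations. By (\ref{wrap}), each fractional part of a $Y$-value, including the initial ones, then has a conditional density bounded by $C$ given the earlier $Y$-values. With $t'=\max(s,t)$, integrate out $Y_{t'-1},\dots,Y_{t'-k}$ in this order. By (\ref{affinity}) each step removes one factor $\chi$ and contributes at most $C/N$. Finally $E[(Z_s/Z_t)^{1/2}]=\Gamma(3/2)\Gamma(1/2)<\infty$. Summing over the pairs and the four families proves the lemma.
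\end{proof}

\begin{Lemma}\label{ergodic}
The function (\ref{defm}) has property (ii) of Theorem \ref{mask}.
\end{Lemma}

\begin{proof}
In this proof constants may depend on $d$, but not on $N$. We first show that
\begin{equation}\label{lines}
P\Big(\sup_{v_2,\dots,v_k}\int_0^1|\log Z(\bv)|^4dv_1>C\Big)\le\frac CN.
\end{equation}
By (\ref{holder}) and periodicity it suffices to consider the $N^{k-1}$ lines with $v_2,\dots,v_k\in\mathcal G$. Fix one of them, and put $\rho_{\bc}=\sum_{i\ge2}\rho(v_i-c_i)$ and $\gamma_{\bc}=-\log\xi_{\bc}$. If $\bc(\bv)$ is the grid point on this line nearest to $\bv$ modulo one, then
\[
\gamma_{\bc(\bv)}-C\le-\log Z(\bv)\le\max_{\bc}\big(\gamma_{\bc}+k-\rho_{\bc}-\rho(v_1-c_1)\big).
\]
Since $N\int_0^1(a-\rho(u))_+^4du\le2a_+^{4+1/\beta}$, this implies
\[
\int_0^1|\log Z(\bv)|^4dv_1\le\frac CN\sum_{\bc}\zeta_{\bc},\qquad
\zeta_{\bc}=(\gamma_{\bc}+k-\rho_{\bc})_+^{4+1/\beta}+I\{\rho_{\bc}=0\}(1+\gamma_{\bc}^4).
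\]
The $\zeta_{\bc}$ are independent. As $\gamma_{\bc}$ has all moments and $P(\gamma_{\bc}>x)\le e^{-x}$, we have $E[\zeta_{\bc}^r]\le C_re^{-\rho_{\bc}}$ for each $r\ge1$. Also $\sum_{\bc}e^{-\rho_{\bc}}\le CN$. The inequality of \cite{Ro} for sums of independent variables gives
\[
E\Big|\sum_{\bc}(\zeta_{\bc}-E\zeta_{\bc})\Big|^{2k}
\le C\Big\{\sum_{\bc}E[\zeta_{\bc}^{2k}]+\Big(\sum_{\bc}E[\zeta_{\bc}^2]\Big)^k\Big\}\le CN^k.
\]
So $\sum_{\bc}\zeta_{\bc}$, whose mean is at most $CN$, exceeds its mean by $N$ with probability at most $CN^{-k}$. A union bound over the lines proves (\ref{lines}).

We have $|m(\bx)|\le\bar m(\bx):=|A(\bv)|+|U(\bv)|+\log3$, and $\bar m$ has period one in $x_1$. By (\ref{lines}), with probability at least $1-C/N$,
\begin{equation}\label{good}
\int_0^1\bar m(\bx)^4dx_1\le C_2\qquad\text{for all }x_2,\dots,x_d.
\end{equation}
Fix such a realization. By (\ref{wrap}), $\int m^4\,dP_j(\bx,\cdot)\le C_3$ for all $\bx$ and $j$. Choose $a$ with $a^4=\max(2C_3,4dC_2)$. From every state the chain then enters $\mathcal D=\{|m|\le a\}$ in one step with probability at least $1/2$.

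The density of $P_j^d(\bx,\cdot)$ at $\bm y$ is
\[
\prod_{i=1}^dp_j\big(y_i-m(y_{i+1},\dots,y_d,x_1,\dots,x_i)\big).
\]
Let $\bx,\bx'\in\mathcal D$. By (\ref{good}) and Markov's inequality, for each $i<d$ the value of $|m|$ in the $i$th factor exceeds $a$ on a set of $\bm y\in[0,1]^d$ of volume at most $1/(4d)$. For $i=d$ it does not exceed $a$. Hence, on a common set of volume at least $1/2$, the densities of $P_j^d(\bx,\cdot)$ and $P_{j'}^d(\bx',\cdot)$ are both at least $c_0^d$, where $c_0=\min_j\min_{|u|\le a+1}p_j(u)>0$. Including the step into $\mathcal D$, we obtain
\begin{equation}\label{doeblin}
\tv{P_j^{d+1}(\bx,\cdot)-P_{j'}^{d+1}(\bx',\cdot)}\le1-c_0^d/8
\end{equation}
for all $\bx,\bx'\in\R^d$ and $j,j'\in\{1,2\}$.

For $j=j'$ this makes $P_j^{d+1}$ a strict contraction on the probability measures in total variation. This yields the invariant law and {\bf(G)} without the factor $1+|\bx|$. The stationary fourth moment is at most $8(C_3+\si_{(j)}^4E[\ep_t^4])$, which gives {\bf(M)}. For $j\ne j'$, integrating (\ref{doeblin}) with respect to $\pi_1\otimes\pi_2$ shows $\int\min(f_1,f_2)\ge c_0^d/8$. Since $\bar f\ge\min(f_1,f_2)$, we conclude that $\Delta\ge|\si_{(1)}^2-\si_{(2)}^2|\,c_0^d/8$.
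\end{proof}

\begin{proof}[Proof of Theorem \ref{mask}]
Fix $\eta$ and $R$ as above, with $\mu=0$. Then $g_1=g_2=g$ by (\ref{same}). Part (ii) is Lemma \ref{ergodic}. By Lemma \ref{real} and (\ref{N}), it suffices to prove (i) for the idealized process, with the bound $Cn^{-1/2}$.

Let $\tilde P_\tau'$ arise from $\tilde P_\tau$ by replacing the conditional densities at times $1-d,\dots,\tau$ by $g$. By Lemma \ref{filter} this changes the law by at most $2^{d-n}\le2^{-n/2}$. Under $\tilde P_n'$ the data have law $G$, which settles the first term.

The density of $\tilde P'_\tau$ with respect to $\tilde P_n'$ is $\mathcal L_\tau=\prod_{t=\tau+1}^n(1+r_{\tau,t})$. Here $|r_{\tau,t}|\le2^{-(t-\tau)}$, and under $\tilde P_n'$ each $r_{\tau,t}$ has conditional mean zero given the past. Conditioning successively, we find under $\tilde P_n'$ that
\[
E[\mathcal L_\tau\mathcal L_{\tau'}]\le\prod_{t>\max(\tau,\tau')}\big(1+2^{-(t-\tau)}2^{-(t-\tau')}\big)
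\le\exp\big(2^{-|\tau-\tau'|}/3\big)\le1+2^{-|\tau-\tau'|}.
\]
The average of $\mathcal L_\tau$ over $\cT_n$ therefore has mean one and variance at most $3/|\cT_n|$. Its $L^1$ distance from one is at most $Cn^{-1/2}$, which settles the second term.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
For (i) apply Theorem \ref{upper} with $M=\lceil L_n^{1/\beta}\rceil$. It gives $\limsup_n\cR_n(L_n)\le2^{-J}$ for every $J$.

For (ii) note that $L_n\to\infty$. Apply Theorem \ref{mask} with Gaussian innovations and the volatility levels $1$ and $2$, and let $K_1,\delta_1$ be the constants of its part (ii). With probability $1-o(1)$ the function $m$ has the properties listed there. For such $m$, the law of $\bX_1$ after a start at time $-n$ is within $K_1e^{-n/K_1}$ of $\pi_1$. With the stationary start, the model belongs to $H_0$ if there is no change and to $H_1$ if $\tau\in\cT_n$. Averaging over $m$ and $\tau$, we see that every test has risk at least
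\[
1-\bigg\|\bar P_n-\frac1{|\cT_n|}\sum_{\tau\in\cT_n}\bar P_\tau\bigg\|_{\mathrm{TV}}-o(1)=1-o(1),
\]
provided that $K\ge K_1$ and $\delta\le\delta_1$.

For larger $\delta$, use the construction with $L_n/a$ in place of $L_n$ and multiply the series by $a=(\delta/\delta_1)^{1/2}>1$. This multiplies $\Delta$ by $a^2$, the fourth moments by $a^4$ and the H\"older constant by $a^{1-\beta}\le a$. The uniform mixing bound is unchanged, so $K_0=a^4K_1$ will do.
\end{proof}

\begin{proof}[Proof of Theorem \ref{shift}]
Use Gaussian innovations and the volatility levels $1$ and $2$. Carry out the construction with $\eta\le\epsilon/(64S)$ and $\mu=\eta/2$, and take $g$ from (\ref{same}). By Lemma \ref{filter}, the law of the data in the idealized process is within $2^{d-n}+64S\eta\le2^{d-n}+\epsilon$ of their law in the level shift model with the same $\tau$. By Lemmas \ref{real} and \ref{ergodic}, as in the preceding proof, it is also within $o(1)$ of a mixture of models (\ref{model}) from the class, uniformly in $\tau\in\cT_n$. Under this mixture the test rejects with probability at most $\alpha$.
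\end{proof}

\end{document}
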